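\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\intercal}}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\erisk}{\widehat{\mathcal{R}}}
\newcommand{\Pw}{\widehat{\mathbb{P}}}
\newcommand{\Pv}{\widetilde{\mathbb{P}}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\pto}{\xrightarrow{p}}

\title{\bf An elementary proof of risk consistency for transfer learning of linear individualized treatment rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
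A treatment rule learned in an experiment can be adapted to a target population by weighting the participants so that they resemble a real-world sample. Wu and Yang (2021) showed that the linear rule obtained in this way is consistent for the smoothed ramp risk. We give a short, self-contained proof, assuming ignorable selection with positivity, integrability and identifiability for the working models, and regularity conditions on the balancing weights. One divergence inequality shows that the weights obey a law of large numbers. The loss is a mixture of indicators of half-spaces, and an induction on dimension makes that law uniform over half-spaces. The argument needs neither uniform consistency of the weights nor any theorem from empirical process theory. The set of candidate linear rules is arbitrary, and it need not contain a best rule.
\end{abstract}

\section{Introduction}

An \emph{individualized treatment rule} (ITR) assigns treatment according to a person's characteristics. Linear rules are attractive because practitioners can read them. The best linear rule, however, depends on the covariate distribution, so a rule fitted to a randomized experiment may serve the target population poorly. \citet{wu2021} correct for this with real-world data (RWD). They compute \emph{transfer weights} that balance the experiment against the RWD, form weighted augmented inverse probability weighting (AIPW) contrasts, and minimize a weighted smoothed ramp loss. Their Theorem 1 states that the risk of the resulting rule converges to the smallest risk in the class.

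Such a theorem has two difficulties. The first is that every weight depends on the whole sample. Wu and Yang handle this with Theorem 2 of \citet{wang2020}, which gives uniform consistency of the weights by way of a convergence rate for a dual vector of growing dimension. The second is that the empirical risk is not convex and has to be controlled over all rules at once. The usual tools for this are complexity bounds from empirical process theory \citep{vdv1996,kitagawa2018}. Later work on transferring ITRs pursues other goals. \citet{chu2023} prove asymptotic normality of a calibrated value estimator under bounded support, smoothness and margin conditions, \citet{chen2024} study kernel balancing weights, and \citet{zhao2025} treat censored outcomes.

In this article, we settle each difficulty by a short direct argument. For the first, we bound the symmetrized Kullback--Leibler divergence between the fitted and the true weights, and never estimate the error in the dual vector. This gives convergence of the weighted average of each fixed integrable function. For the second, we show that this convergence is already enough. The only tools are the weak law of large numbers, Lagrange multipliers, the Cauchy--Schwarz inequality, dominated convergence and compactness.

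The ingredients have precedents. \citet{tan2020} analyzes calibrated weights through a symmetrized Bregman divergence, and our variance calculation is a standard one in series estimation \citep{newey1997}. Uniform convergence over half-spaces is classical \citep{wolfowitz1954,rao1962}, as is the use of compactness and induction on dimension for results of this kind \citep{elker1979}. Writing a monotone function as a mixture of indicators is also standard. Our contribution is to reduce the theorem to these elementary steps, each of which we prove.

One limitation concerns the comparison of hypotheses. Wu and Yang place their Assumptions S1--S10 and their proof in a supplement that was not available to us, so we have not compared with it line by line. We state all our assumptions, and we formulate the theorem so that it also applies under the property of the weights that their main text asserts. Apart from independent sampling and finiteness of the risk near the limiting nuisance parameter, that version uses only what is assumed, asserted or needed for the definitions in their main text.

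Section \ref{sec:setup} describes the estimator. Section \ref{sec:weights} gives the law of large numbers for the transfer weights, and Section \ref{sec:asy} gives the consistency theorem. Section \ref{sec:disc} discusses other versions of the risk. Three short proofs are collected in the Appendix.

\section{Basic Setup}\label{sec:setup}

\subsection{Notation}

Write $O=(X,A,Y)$ for the covariates $X\in\mathcal{X}\subseteq\R^p$, the treatment $A\in\{0,1\}$ and the outcome $Y\in\R$, and put $Z=(1,X\T)\T$. Let $S$ indicate participation in the experiment. The population consists of independent copies $(O_i,S_i)$, $i=1,\dots,N$, of $(O,S)$, and $O_i$ is observed for $i\in\In=\{i:S_i=1\}$. The RWD contain $m=m(N)$ covariate vectors, and $\Pm$ denotes the average over them. Limits are taken as $N\to\infty$, in outer probability if a supremum is not measurable. We write $t_\pm=\max(\pm t,0)$ and $\|h\|_\infty=\sup_{x\in\mathcal{X}}|h(x)|$.

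We use the following parts of the sampling model of \citet{wu2021}.

\begin{assumption}\label{a:sampling}
a: $P(S=1\mid O)=\pi_S(X)$.
b: $\pi_S\ge c$ on $\mathcal{X}$ for a constant $c>0$.
c: The RWD are independent draws from the distribution of $X$.
\end{assumption}

\subsection{The existing transfer learning method}

Given basis functions $g_1,\dots,g_K$ and tolerances $\sigma_1,\dots,\sigma_K\ge0$, all of which may depend on $N$, the transfer weights $\hat w$ solve
\begin{equation}\label{eq:program}
\min_{w\ge0,\ \sum_i w_i=1}\ \sum_{i\in\In}w_i\log w_i
\quad\text{subject to}\quad
\Big|\sum_{i\in\In}w_ig_k(X_i)-\Pm g_k\Big|\le\sigma_k\quad(1\le k\le K);
\end{equation}
see \citet{hainmueller2012} and \citet{wang2020}. The basis is nonrandom, while the tolerances may depend on the data. Put $\Pw G=\sum_{i\in\In}\hat w_iG(O_i)$.

The working models are $\pi_A(X;\gamma)=1/(1+e^{-\gamma\T Z})$ and $Q(X,A;\beta)=\beta\T L$, where $L=(Z\T,AZ\T)\T$. The estimate $\hat\beta$ minimizes $\Pw(Y-\beta\T L)^2$, and $\hat\gamma$ maximizes $\Pw\ell_\gamma$, where $\ell_\gamma=A\gamma\T Z-\log(1+e^{\gamma\T Z})$. For $\theta=(\gamma,\beta)$, the AIPW contrast is
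\[
\tau^\theta=\frac{A\{Y-Q(X,1;\beta)\}}{\pi_A(X;\gamma)}
-\frac{(1-A)\{Y-Q(X,0;\beta)\}}{1-\pi_A(X;\gamma)}+Q(X,1;\beta)-Q(X,0;\beta).
\]

The smoothed ramp loss $l(u)$ of \citet{zhou2017} equals $2$ for $u\le-1$, $2-(1+u)^2$ on $[-1,0]$, $(1-u)^2$ on $[0,1]$, and $0$ for $u\ge1$. Equivalently,
\begin{equation}\label{eq:ramp}
l(u)=\int_{-1}^1 2(1-|s|)\,\one(s>u)\,ds .
\end{equation}
For $\zeta=(\zeta_1,\zeta_2)\in(0,\infty)^2$, let $l^\zeta(u)=l(\zeta_1u)/\zeta_2$. The rule $\one(\eta\T Z>0)$ incurs the loss
\begin{equation}\label{eq:loss}
L^\zeta(\eta,\theta)=|\tau^\theta|\,l^\zeta\big[\{2\,\one(\tau^\theta>0)-1\}\eta\T Z\big]
=\tau^\theta_+\,l^\zeta(\eta\T Z)+\tau^\theta_-\,l^\zeta(-\eta\T Z).
\end{equation}
Let $\F\subseteq\R^{p+1}$ be the set of candidate coefficients, and let $\erisk_\zeta(\eta)=\Pw L^\zeta(\eta,\hat\theta)$ with $\hat\theta=(\hat\gamma,\hat\beta)$. The estimator of Wu and Yang minimizes $\erisk_\zeta$ over $\F$. Since the minimum need not be attained, we allow any estimator $\hat\eta\in\F$ with
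\begin{equation}\label{eq:erm}
\erisk_\zeta(\hat\eta)\le\inf_{\eta\in\F}\erisk_\zeta(\eta)+o_p(1).
\end{equation}

\section{A law of large numbers for transfer weights}\label{sec:weights}

\subsection{Assumptions on the weights}

Let $\G$ be the linear span of $1,g_1,\dots,g_K$. Suppose that \eqref{eq:program} has a positive solution. The constraints are affine, so Lagrange multipliers exist. Let $a_k,b_k\ge0$ be those of the upper and lower constraints on $g_k$. Stationarity gives $\log(N\hat w_i)=\hat h(X_i)$, where $\hat h=\text{constant}+\sum_k(b_k-a_k)g_k$. Complementary slackness gives $(\Pw-\Pm)\hat h=-\sum_k(a_k+b_k)\sigma_k$. Thus
\begin{equation}\label{eq:kkt}
N\hat w_i=e^{\hat h(X_i)},\qquad \hat h\in\G,\qquad(\Pw-\Pm)\hat h\le0 .
\end{equation}
The population counterpart of $\hat h$ is the bounded function $h=-\log\pi_S$.

\begin{assumption}\label{a:weights}
a: Each $g_k(X)$ is square integrable, and $K=o\{\min(m,N)\}$.
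b: There are nonrandom $h_N=\lambda_0+\sum_{k=1}^K\lambda_kg_k$ such that $\|h_N-h\|_\infty\to0$ and $\sum_{k=1}^K|\lambda_k|\sigma_k\pto0$.
c: For a constant $C$, with probability tending to one, \eqref{eq:program} has a positive solution and \eqref{eq:kkt} holds with $\|\hat h\|_\infty\le C$.
\end{assumption}

These conditions are taken from Assumption 1 of \citet{wang2020}, numbered as in the arXiv version, and adapted to two samples. Part a corresponds to their conditions 4 and 5. Part b follows from their conditions 6 and 7, on the approximation error and the tolerances, when $K\to\infty$ and the coefficient vectors stay bounded, as they do in the compact parameter set of their condition 2. Part c is their condition 3 for the entropy objective. That condition bounds the derivative of the weight function away from zero and infinity in absolute value at the fitted dual solution, and here this absolute value is $e^{\hat h}$. Exact balance, $\sigma_k=0$, is allowed.

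What \citet[Section 4]{wu2021} take from Wang and Zubizarreta is the conclusion
\begin{equation}\label{eq:max}
\max_{i\in\In}\big|N\hat w_i-1/\pi_S(X_i)\big|=o_p(1).
\end{equation}
Our proof under Assumption \ref{a:weights} does not use \eqref{eq:max}. We admit \eqref{eq:max} as an alternative hypothesis, so that the results hold under any conditions that imply it.

\subsection{Convergence of weighted averages}

Apart from nonnegativity, the next proposition is all that we need to know about the weights.

\begin{proposition}\label{prop:lln}
Suppose that Assumption \ref{a:sampling} holds, together with either Assumption \ref{a:weights} or \eqref{eq:max}. Then $\Pw G\pto\E G$ for every fixed integrable function $G=G(O)$.
\end{proposition}

\section{Asymptotic Properties}\label{sec:asy}

The remaining assumption makes the limits of the working models, and the risk near those limits, well defined. Neither model has to be correct.

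\begin{assumption}\label{a:models}
a: $\E\|L\|^2$ and $\E\|LY\|$ are finite, and $\E(LL\T)$ is nonsingular; put $\beta^*=\{\E(LL\T)\}^{-1}\E(LY)$.
b: $\E\ell_\gamma$ has a unique maximizer $\gamma^*$.
c: $\E|\tau^\theta|<\infty$ for each $\theta$ in a neighborhood of $\theta^*=(\gamma^*,\beta^*)$.
\end{assumption}

Parts a and b are implicit in Wu and Yang's definition of $\theta^*$. Part c says that $\E L^\zeta(\eta,\theta)$ is finite for all $\eta$ when $\theta$ is near $\theta^*$. It holds, for example, if $X$ is bounded and $\E|Y|<\infty$, or if $X$ is Gaussian and $\E Y^2<\infty$.

Proposition \ref{prop:lln} gives the convergence of the nuisance estimates in the usual way. Applied to each entry, it yields $\hat\beta=\{\Pw(LL\T)\}^{-1}\Pw(LY)\pto\beta^*$. Next, $|\ell_\gamma-\ell_{\gamma'}|\le\|Z\|\,\|\gamma-\gamma'\|$. Applying the proposition to $\|Z\|$, and to $\ell_\gamma$ at the points of a finite net, shows that $\Pw\ell_\gamma\pto\E\ell_\gamma$ uniformly on compact sets. Fix any sphere centered at $\gamma^*$. With probability tending to one, the concave function $\Pw\ell_\gamma$ is larger at the center than anywhere on the sphere, and then its maximizers exist and lie inside. Hence
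\begin{equation}\label{eq:theta}
\hat\theta\pto\theta^* .
\end{equation}

Uniformity in $\eta$ will come from the following form of a classical fact. It permits arbitrary dependence, and the limit may put mass on hyperplanes.

\begin{lemma}\label{lem:half}
Let $\nu$ be a finite Borel measure on a finite-dimensional Euclidean space $V$. Let $\hat\nu_N$ be random finite measures such that $\hat\nu_N(B)\pto\nu(B)$ for each Borel set $B$. Then
\[
\sup_{\eta\in V}|\hat\nu_N(H_\eta)-\nu(H_\eta)|\pto0,\qquad\text{where } H_\eta=\{z\in V:\eta\T z>0\}.
\]
\end{lemma}

Define the risk $\risk_{\zeta\F}(\eta)=\E L^\zeta(\eta,\theta^*)$ and its infimum $\risk^*_{\zeta\F}=\inf_{\eta\in\F}\risk_{\zeta\F}(\eta)$. We can now state the consistency theorem of \citet{wu2021}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:sampling} and \ref{a:models} hold, together with either Assumption \ref{a:weights} or \eqref{eq:max}. For every $\zeta\in(0,\infty)^2$, every nonempty $\F\subseteq\R^{p+1}$ and every estimator $\hat\eta\in\F$ satisfying \eqref{eq:erm},
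\[
\risk_{\zeta\F}(\hat\eta)\longrightarrow\risk^*_{\zeta\F}
\]
in probability and in mean.
\end{theorem}

\section{Discussion}\label{sec:disc}

The proof uses the weights only through their nonnegativity and Proposition \ref{prop:lln}. It therefore applies to any other nonnegative weights, parametric or not, that obey the same law of large numbers. It gives no rate of convergence, because Lemma \ref{lem:half} rests on compactness.

We have evaluated the risk at $\theta^*$, an argument that Wu and Yang's notation suppresses. The conclusion is the same at $\hat\theta$. Indeed, with $M_\delta$ as in Appendix \ref{app:thm}, the risk changes by at most $2\E M_\delta/\zeta_2$, uniformly in $\eta$, when each coordinate of $\theta^*$ moves by at most $\delta$. The conclusion is also the same for the true contrast $\tau(X)$ whenever $\E(\tau^{\theta^*}\mid X)=\tau(X)$. Since $l(u)+l(-u)=2$, we have $t_+l(u)+t_-l(-u)=2t_-+t\,l(u)$, so the two risks differ by a constant that does not depend on $\eta$.

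Like the original theorem, Theorem \ref{thm:main} concerns the smoothed risk. Passing to the loss $\one(u\le0)$ takes some care, since $l(0)/2=1/2$. It suffices in addition that $\F$ be compact and that $P(\eta\T Z=0)=0$ for each $\eta\in\F$. To see this, note that $\zeta_2\risk_{\zeta\F}(\eta)/2$ differs from the 0-1 risk by at most $\E\{|\tau^{\theta^*}|(1-\zeta_1|\eta\T Z|)_+\}$. This bound is continuous in $\eta$ and decreases to zero as $\zeta_1\to\infty$, hence uniformly on $\F$ by Dini's theorem. The variable $\Delta_N$ in \eqref{eq:uniform} below does not depend on $\zeta$. Along any sequence $\zeta_N\to(\infty,2)$, therefore, $\erisk_{\zeta_N}$ converges in probability to the 0-1 risk uniformly on $\F$, and estimators satisfying \eqref{eq:erm} are consistent for that risk.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:lln}}

Let $v_i=1/\{N\pi_S(X_i)\}=e^{h(X_i)}/N$ be the true weights, and put
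\[
\Pv G=\sum_{i\in\In}v_iG(O_i)=\frac1N\sum_{i=1}^N\frac{S_iG(O_i)}{\pi_S(X_i)}.
\]
By Assumption \ref{a:sampling}, this is an average of independent, identically distributed terms with mean $\E G$. So $\Pv G\pto\E G$, and it suffices to show that $(\Pw-\Pv)G\pto0$. Under \eqref{eq:max} this is immediate, since the difference is at most $o_p(1)\,N^{-1}\sum_{i=1}^N|G(O_i)|$ in absolute value. Now suppose that Assumption \ref{a:weights} holds.

Let $e_1,\dots,e_r$, with $r\le K+1$, be an orthonormal basis of $\G$ for the norm $\|f\|_2=\{\E f(X)^2\}^{1/2}$. Almost surely, each of $1,g_1,\dots,g_K$ equals its expansion in this basis at all sample points. By the Cauchy--Schwarz inequality, simultaneously for all $f\in\G$,
\[
|(\Pm-\Pv)f|\le D\|f\|_2,\qquad\text{where } D^2=\sum_{j=1}^r\{(\Pm-\Pv)e_j\}^2 .
\]
The averages $\Pm e_j$ and $\Pv e_j$ have the same mean, and their variances are at most $1/m$ and $1/(cN)$. Hence $\E D^2\le2(K+1)\{1/m+1/(cN)\}\to0$.

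Work on the event in Assumption \ref{a:weights}c. The symmetrized divergence between the two sets of weights is
\begin{align*}
J&=\sum_{i\in\In}(\hat w_i-v_i)\log(\hat w_i/v_i)=(\Pw-\Pv)(\hat h-h)\\
&=(\Pw-\Pm)(\hat h-h_N)+(\Pm-\Pv)(\hat h-h_N)+(\Pw-\Pv)(h_N-h)\\
&\le\sum_{k=1}^K|\lambda_k|\sigma_k+D\,(C+\|h_N\|_\infty)+(1+1/c)\|h_N-h\|_\infty=o_p(1).
\end{align*}
The first term was bounded by \eqref{eq:kkt} and the constraints in \eqref{eq:program}, and the last by $\Pw1=1$ and $\Pv1\le1/c$.

Both $N\hat w_i$ and $Nv_i$ lie in $(0,\kappa]$, where $\kappa=\max(e^C,1/c)$. On this interval $(a-b)^2\le\kappa(a-b)\log(a/b)$, so the Cauchy--Schwarz inequality gives $\sum_{i\in\In}|\hat w_i-v_i|\le(\kappa J)^{1/2}$. For every $t>0$, therefore,
\[
|(\Pw-\Pv)G|\le t\,(\kappa J)^{1/2}+\frac\kappa N\sum_{i=1}^N|G(O_i)|\,\one\{|G(O_i)|>t\}.
\]
The right side converges in probability to $\kappa\,\E\{|G|\one(|G|>t)\}$, which tends to zero as $t\to\infty$. \qed

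\subsection{Proof of Lemma \ref{lem:half}}

We use induction on $\dim V$. Since $H_0$ is empty, dimension zero is trivial, and in general only unit vectors $\eta$ matter. Fix $\epsilon>0$. For each unit vector $u$, choose $\delta_u>0$ such that the wedge
\[
W_u=\{z:0<|u\T z|\le\delta_u\|z\|\}
\]
has $\nu(W_u)<\epsilon$. This is possible because the wedges decrease to the empty set as $\delta_u\downarrow0$.

If $\|\eta-u\|<\delta_u$, then $\eta\T z$ and $u\T z$ have the same sign outside $W_u\cup u^\perp$. Thus $H_\eta$ differs from the disjoint union $H_u\cup(H_\eta\cap u^\perp)$ only within $W_u$, and
\[
|(\hat\nu_N-\nu)(H_\eta)|\le|(\hat\nu_N-\nu)(H_u)|+\sup_{\xi\in V}|(\hat\nu_N-\nu)(H_\xi\cap u^\perp)|+(\hat\nu_N+\nu)(W_u).
\]
The right side does not depend on $\eta$. Its first term is $o_p(1)$ and its last is at most $2\epsilon+o_p(1)$, by hypothesis. The middle term is $o_p(1)$ by induction, applied to the measures restricted to $u^\perp$, because $H_\xi\cap u^\perp$ is the half-space of $u^\perp$ defined by the projection of $\xi$. Finitely many of the balls $\{\eta:\|\eta-u\|<\delta_u\}$ cover the unit sphere. The supremum in the lemma is therefore at most $2\epsilon+o_p(1)$, and $\epsilon$ is arbitrary. \qed

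\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

Write $\hat\tau=\tau^{\hat\theta}$ and $\tau^*=\tau^{\theta^*}$. Let $M_\delta$ be the maximum of $|\tau^\theta-\tau^*|$ over the cube with center $\theta^*$ and half-width $\delta$. For fixed $O$, only one of the two fractions in $\tau^\theta$ is present, so $\tau^\theta$ is monotone in each coordinate of $\theta$ when the others are fixed. The maximum is thus attained at a vertex, and $M_\delta$ is integrable for small $\delta$ by Assumption \ref{a:models}c. By continuity and dominated convergence, $\E M_\delta\to0$ as $\delta\downarrow0$. By \eqref{eq:theta} and Proposition \ref{prop:lln}, with probability tending to one,
\[
\Pw|\hat\tau-\tau^*|\le\Pw M_\delta=\E M_\delta+o_p(1).
\]
Hence $\Pw|\hat\tau-\tau^*|\pto0$.

Define finite measures on $\R^{p+1}$ by
\[
\hat\nu_\pm(B)=\Pw\{\hat\tau_\pm\one(Z\in B)\},\qquad\nu_\pm(B)=\E\{\tau^*_\pm\one(Z\in B)\}.
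\]
Replacing $\hat\tau$ by $\tau^*$ changes $\hat\nu_\pm(B)$ by at most $\Pw|\hat\tau-\tau^*|$, so Proposition \ref{prop:lln} gives $\hat\nu_\pm(B)\pto\nu_\pm(B)$ for each Borel set $B$. By Lemma \ref{lem:half},
\[
\Delta_N=\sup_\xi|(\hat\nu_+-\nu_+)(H_\xi)|+\sup_\xi|(\hat\nu_--\nu_-)(H_\xi)|\pto0 .
\]

Since the first coordinate of $Z$ is $1$, each event $\{s>\pm\zeta_1\eta\T Z\}$ has the form $\{Z\in H_\xi\}$. Substitute \eqref{eq:ramp} into \eqref{eq:loss} and integrate over $s$ last. The density $2(1-|s|)$ has total mass $2$, so
\begin{equation}\label{eq:uniform}
\sup_{\eta\in\F}|\erisk_\zeta(\eta)-\risk_{\zeta\F}(\eta)|\le2\Delta_N/\zeta_2 .
\end{equation}
Together with \eqref{eq:erm}, this gives
\[
0\le\risk_{\zeta\F}(\hat\eta)-\risk^*_{\zeta\F}\le4\Delta_N/\zeta_2+o_p(1)=o_p(1).
\]
The risk is bounded by $2\E|\tau^*|/\zeta_2$, so the convergence also holds in mean. \qed

\begin{thebibliography}{99}

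\bibitem[Chen et~al.(2024)]{chen2024}
Chen, R., Huling, J.~D., Chen, G. and Yu, M. (2024). Robust sample weighting to facilitate individualized treatment rule learning for a target population. \emph{Biometrika} \textbf{111}. arXiv:2105.00581.

\bibitem[Chu et~al.(2023)]{chu2023}
Chu, J., Lu, W. and Yang, S. (2023). Targeted optimal treatment regime learning using summary statistics. \emph{Biometrika} \textbf{110}. arXiv:2201.06229.

\bibitem[Elker et~al.(1979)]{elker1979}
Elker, J., Pollard, D. and Stute, W. (1979). Glivenko--Cantelli theorems for classes of convex sets. \emph{Advances in Applied Probability} \textbf{11}, 820--833.

\bibitem[Hainmueller(2012)]{hainmueller2012}
Hainmueller, J. (2012). Entropy balancing for causal effects: A multivariate reweighting method to produce balanced samples in observational studies. \emph{Political Analysis} \textbf{20}, 25--46.

\bibitem[Kitagawa and Tetenov(2018)]{kitagawa2018}
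Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} \textbf{86}, 591--616.

\bibitem[Newey(1997)]{newey1997}
Newey, W.~K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics} \textbf{79}, 147--168.

\bibitem[Ranga~Rao(1962)]{rao1962}
Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Annals of Mathematical Statistics} \textbf{33}, 659--680.

\bibitem[Tan(2020)]{tan2020}
Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. \emph{Biometrika} \textbf{107}, 137--158.

\bibitem[van~der Vaart and Wellner(1996)]{vdv1996}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wang and Zubizarreta(2020)]{wang2020}
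Wang, Y. and Zubizarreta, J.~R. (2020). Minimal dispersion approximately balancing weights: Asymptotic properties and practical considerations. \emph{Biometrika} \textbf{107}, 93--105. arXiv:1705.00998.

\bibitem[Wolfowitz(1954)]{wolfowitz1954}
Wolfowitz, J. (1954). Generalization of the theorem of Glivenko--Cantelli. \emph{Annals of Mathematical Statistics} \textbf{25}, 131--138.

\bibitem[Wu and Yang(2021)]{wu2021}
Wu, L. and Yang, S. (2021). Transfer learning of individualized treatment rules from experimental to real-world data. arXiv:2108.08415.

\bibitem[Zhao et~al.(2025)]{zhao2025}
Zhao, P., Josse, J. and Yang, S. (2025). Efficient and robust transfer learning of optimal individualized treatment regimes with right-censored survival data. \emph{Journal of Machine Learning Research} \textbf{26}(48), 1--54.

\bibitem[Zhou et~al.(2017)]{zhou2017}
Zhou, X., Mayer-Hamblett, N., Khan, U. and Kosorok, M.~R. (2017). Residual weighted learning for estimating individualized treatment rules. \emph{Journal of the American Statistical Association} \textbf{112}, 169--187.

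\end{thebibliography}

\end{document}
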